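# The Ceiling of Slicing: Why No Dependence Lifts Sliced Mutual Information Much Above That of a Copy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced mutual information (SMI) between isotropically correlated, jointly Gaussian vectors in $\mathbb R^d$ is known to saturate near $1/(2d)$. We show that this ceiling survives arbitrary dependence, non-Gaussian marginals, and slices of any rank $k<d/2$. Suppose that $X$ has independent log-concave coordinates of unit variance. Then the largest $k$-SMI between $X$ and any $Y$ with the same law is the value at $Y=X$, up to a factor $1+O(d^{-1/7})$ that is uniform in $k$. This value is asymptotic to $k^2/(2d)$ when $k=o(d)$. The range of $k$ is optimal, since the supremum is infinite for $k\ge d/2$. The proof rests on a dimension-free inequality for general marginals, which bounds the $k$-SMI of a pair by the average of its two sliced self-informations plus an error term.

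## 1 Introduction

The $k$-sliced mutual information (Goldfeld and Greenewald, 2021; Goldfeld et al., 2022) measures dependence through independent Haar-distributed orthonormal $k$-frames $\Theta,\Phi$:

$$\mathsf{SI}_k(X;Y)=\mathsf I(\Theta^{\mathsf T}X;\Phi^{\mathsf T}Y\mid\Theta,\Phi).$$

Semenenko et al. (2025) showed that it can stay small while the mutual information diverges. Their main result, Lemma 4.1, treats jointly Gaussian $X,Y\sim\mathcal N(0,\mathrm I_d)$ with cross-covariance $\rho\,\mathrm I_d$. As $\rho^2\to1$, the value $\mathsf{SI}_1(X;Y)$ increases only to

$$\psi(d-1)-\psi\Big(\frac{d-1}2\Big)-\log2\le\frac1{d-1},\tag{1}$$

where $\psi$ is the digamma function.

That calculation concerns a one-parameter family of linear relations. It leaves open whether a nonlinear relation can score much higher, and what the ceiling becomes for other marginals and larger $k$.

**Contribution.** We answer these questions.

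1. **Sharp Ceiling.** The constant in (1) is asymptotically the maximum over all joint laws whose marginals have independent log-concave coordinates of unit variance. For equal marginals we identify the maximum for every $k<d/2$.
2. **Exact Threshold.** At $k=d/2$ an exact copy still has finite $k$-SMI, but exchanging binary digits of one coordinate makes it infinite.
3. **General Marginals.** Under finiteness assumptions alone, $\mathsf{SI}_k(X;Y)$ exceeds the average of $\mathsf{SI}_k(X;X)$ and $\mathsf{SI}_k(Y;Y)$ by at most $O(k^{2/3})$ plus a term logarithmic in the non-Gaussianity of the marginals.

Section 2 fixes notation and Section 3 reviews earlier work. The results are stated in Section 4 and discussed in Section 5. Sections A–C contain the proofs.

## 2 Preliminaries

**Conventions.** We write $\mathsf h$, $\mathsf I$ and $\mathsf{KL}$ for differential entropy, mutual information and relative entropy, in nats. The standard Gaussian law and its density are denoted by $\gamma$. The letters $N,N',g$ denote standard Gaussian vectors or scalars, and $G,G'$ denote standard Gaussian matrices, all independent of each other and of the data. Constants $C,c>0$ are universal and may change between occurrences.

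**Sliced Entropies.** Translating or rescaling either argument leaves $\mathsf{SI}_k$ unchanged. Given a nonconstant square-integrable $X\in\mathbb R^d$, normalize it so that $\mathbb EX=0$ and $\mathbb E|X|^2=d$, and set

$$D_j(X)=\mathbb E_\Theta\,\mathsf{KL}[\mathbb P_{\Theta^{\mathsf T}X\mid\Theta}\,\|\,\gamma],\qquad D(X)=D_d(X),$$

where $\Theta$ is a Haar $j$-frame. Without any normalization, set $H_j(X)=\mathsf h(GX\mid G)$, where $G$ has $j$ rows. The row space of $G$ is uniformly distributed, so for $k$-row matrices

$$\mathsf{SI}_k(X;Y)=H_k(X)+H_k(Y)-\mathsf h(GX,G'Y\mid G,G'),\qquad \mathsf{SI}_k(X;X)=2H_k(X)-H_{2k}(X),\tag{2}$$

whenever $H_k(X)$ and $H_k(Y)$ are finite.

**The Gaussian Value.** For $2k\le d$ define

$$c_{k,d}=\frac12\sum_{i=0}^{k-1}\Big[\psi\Big(\frac{d-i}2\Big)-\psi\Big(\frac{d-k-i}2\Big)\Big].$$

This is $\mathsf{SI}_k(X;X)$ for $X\sim\gamma$ (Lemma A.2). By the duplication formula, $c_{1,d}$ is the left side of (1). The bounds $1/x\le\psi'(x)\le1/x+1/x^2$ give

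$$\frac{k^2}{2d}\le c_{k,d}\le\frac{k^2}{2d}\Big(1+\frac{Ck}d\Big).\tag{3}$$

For $k>d/4$, the upper bound follows from $c_{k,d}\le\frac12\log\binom dk+k\le d$.

## 3 Background

Three lines of work are close to ours.

**Saturation and decay.** Besides (1), Semenenko et al. (2025) give an integral representation of $\mathsf{SI}_k$ for the same Gaussian family. They also observe a $1/d$ trend numerically for non-Gaussian vectors with independent coordinates. Their non-Gaussian bound, Lemma C.2, lets $Y$ depend on only one coordinate of $X$, and it does not tend to zero with $d$. Goldfeld et al. (2022) find the fixed-$k$ asymptotics for jointly Gaussian pairs with correlations bounded away from one. They also give conditions under which a non-Gaussian residual vanishes, building on Reeves (2017). These results do not determine the maximum over joint laws.

**Mixing two channels.** Let $U,U'$ be outputs of one channel and $V,V'$ outputs of another, all conditionally independent given a common input. Kireeva and Mourrat (2023) ask whether $2\mathsf I(U;V)\le\mathsf I(U;U')+\mathsf I(V;V')$. They show that this fails in general. They also note that it holds for additive Gaussian channels, by a concavity theorem of Payaró and Palomar (2009). Theorem 4.3 below is an approximate version for noiseless random slices, and Proposition 4.2 shows that the exact version can fail for them.

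**Random linear estimation.** Comparing random measurements with an additive Gaussian channel underlies the replica formula for linear estimation (Korada and Macris, 2010; Reeves and Pfister, 2016; Barbier et al., 2016). We borrow this idea. Those works treat noisy measurements of signals with independent entries, whereas we need a non-asymptotic comparison for noiseless measurements of an arbitrary pair. We obtain it from an $L^p$ variant of stochastic localization (Eldan, 2013) and a two-point computation in the style of Kaufman (1968).

## 4 Theoretical analysis

The main theorem restricts the two marginals and places no condition on how they are coupled.

**Theorem 4.1.** Let each of $X,Y\in\mathbb R^d$ have independent log-concave coordinates of unit variance. For every joint law of $(X,Y)$ and every $1\le k<d/2$,

$$\mathsf{SI}_k(X;Y)\le\big(1+Cd^{-1/7}\big)\,\frac{\mathsf{SI}_k(X;X)+\mathsf{SI}_k(Y;Y)}2.$$

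Moreover, $c_{k,d}\le\mathsf{SI}_k(X;X)\le c_{k,d}+Ck^3/d^2$.

Taking $Y=X$ shows that the leading constant cannot be improved. By (3), the supremum over all couplings of $X$ with a vector of the same law satisfies

$$\sup_{Y\overset{\mathrm d}=X}\mathsf{SI}_k(X;Y)=\frac{k^2}{2d}\Big(1+O\big(d^{-1/7}+k/d\big)\Big).$$

For $k=1$ this extends the ceiling (1), with its sharp leading constant, to every form of dependence and to marginals such as the uniform and exponential product laws.

For Gaussian marginals the supremum is $(1+O(d^{-1/7}))\,c_{k,d}$ throughout $k<d/2$. If also $k/d\to\alpha\in(0,\frac12]$, the supremum divided by $d$ therefore tends to $\frac12(1-2\alpha)\log(1-2\alpha)-(1-\alpha)\log(1-\alpha)$.

Although $c_{d/2,d}$ is finite, the strict inequality $k<d/2$ is necessary.

**Proposition 4.2.** Let $X$ be as in Theorem 4.1 and let $d/2\le k\le d$. There is a coupling with $Y\overset{\mathrm d}=X$ and $\mathsf{SI}_k(X;Y)=\infty$.

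In the plane, for example, (1) equals $\log2$, yet two standard Gaussian vectors can have infinite SMI.

### 4.1 Extension to general marginals

The comparison with self-information needs neither independent coordinates nor log-concavity.

**Theorem 4.3.** Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ be square-integrable, with any joint law. Suppose that $2k<\min(d_x,d_y)$ and $\Delta=D_{2k+1}(X)+D_{2k+1}(Y)<\infty$. Then

$$\mathsf{SI}_k(X;Y)\le\frac{\mathsf{SI}_k(X;X)+\mathsf{SI}_k(Y;Y)}2+Ck^{2/3}+Ck^{1/3}\log(1+\Delta).$$

When $d_x=d_y=d$, the main term is at least $k^2/(2d)$. The error is then negligible if $k\gg d^{3/4}$ and $\log(1+\Delta)\le k^{1/3}$. Smaller ranks are reached by convexity.

**Corollary 4.4.** For square-integrable $X,Y\in\mathbb R^d$ with any joint law, and $1\le k<d/2$,

$$\mathsf{SI}_k(X;Y)\le\big(1+Cd^{-1/7}\big)\Big(c_{k,d}+\frac kd\big(D(X)+D(Y)\big)\Big).$$

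Also, along any sequence of pairs with $d\to\infty$ and $D_j(X)+D_j(Y)\to0$ for each fixed $j$, we have $\mathsf{SI}_k(X;Y)\to0$ for each fixed $k$.

## 5 Discussion

**Results.** For the marginals of Theorem 4.1 and $k<d/2$, no relation between the two vectors can raise $k$-SMI appreciably above the level of an exact copy. At $k=d/2$ this ceiling disappears.

**Impact.** For such data, a value near $1/(2d)$ is the largest that ordinary SMI can report. A small SMI therefore cannot be read as weak dependence without reference to the dimension, whatever the form of the dependence.

**Limitations.** Theorem 4.1 is sharp asymptotically, whereas (1) is exact within its family. We do not know whether the factor $1+Cd^{-1/7}$ can be replaced by $1$ for Gaussian marginals. We have not tracked the constants and do not claim that the error exponents are optimal.

## A Supplementary theory

**Lemma A.1.** (Known results.) Let $Z=(X,Y)$ be square-integrable.

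(a) (Guo et al., 2005) $\frac{d}{ds}\mathsf I(X;\sqrt sX+N)=\frac12\mathbb E\big|X-\mathbb E[X\mid\sqrt sX+N]\big|^2$.

(b) (Payaró and Palomar, 2009, Theorem 5) The function $(s,t)\mapsto\mathsf I(Z;\sqrt sX+N,\sqrt tY+N')$ is concave on $[0,\infty)^2$.

(c) (Borell, 1982) For positive $L\in L^1(\gamma)$ and $0<\varepsilon<1$,

$$\mathbb E\,L(N)^\varepsilon\le\exp\Big(\varepsilon\,\mathbb E_N\log\mathbb E_{N'}L\big(\sqrt{1-\varepsilon}\,N+\sqrt\varepsilon\,N'\big)\Big).$$

(d) (Besicovitch; see Mattila, 1995, Chapter 18) Let $\mathcal K=\{\sum_{n\ge1}a_n4^{-n}:a_n\in\{0,1\}\}$. The projection of $\mathcal K\times\mathcal K$ onto almost every line has zero length.

In (b), the finitely supported case implies the general one, because the mutual information is continuous under $L^2$ approximation of $Z$ (Goldfeld et al., 2022, Lemma 1).

**Lemma A.2.** Let $X,Y\in\mathbb R^d$ be normalized as in Section 2. Let $U=\Theta^{\mathsf T}X$ and $V=\Phi^{\mathsf T}Y$ for independent Haar orthogonal matrices, and put

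$$\mathcal E(a,b)=\tfrac{a+b}2\log(2\pi e)-\mathsf h(U_{\le a},V_{\le b}\mid\Theta,\Phi),\qquad\mathcal E_k=\mathcal E(k,k).$$

The sequence $D_j(X)$ is nonnegative, nondecreasing and convex, with $D_0=0$. For $k\le K\le d$ and $r=k/K$,

$$\mathsf{SI}_k(X;Y)+D_k(X)+D_k(Y)=\mathcal E_k\le r^2\mathcal E_K+r(1-r)\big(D_K(X)+D_K(Y)\big).\tag{4}$$

Furthermore,

$$H_j(X)=\frac j2\log(2\pi e)-D_j(X)+\frac12\sum_{i=0}^{j-1}\Big[\psi\Big(\frac{d-i}2\Big)+\log2\Big].\tag{5}$$

If $2k\le d$ and $D_k(X)<\infty$, then

$$\mathsf{SI}_k(X;X)=c_{k,d}+D_{2k}(X)-2D_k(X)\ge c_{k,d}.\tag{6}$$

*Proof of Lemma A.2.* The quantity $\mathcal E(a,b)$ is the average relative entropy of $(U_{\le a},V_{\le b})$ with respect to $\gamma$. It is therefore nonnegative and nondecreasing, satisfies the equality in (4), and has $\mathcal E(a,0)=D_a(X)$.

The columns of $\Theta$ are exchangeable and conditioning reduces entropy. Hence $\mathsf h(U_{a+1}\mid U_{\le a},V_{\le b},\Theta,\Phi)$ is nonincreasing in $a$, and $\mathcal E$ is convex in each argument separately. Applying this once in each argument gives (4).

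To get (5), write $G=(GG^{\mathsf T})^{1/2}\Theta^{\mathsf T}$ with $\Theta$ a Haar $j$-frame. The determinant of $GG^{\mathsf T}$ is distributed as a product of $\chi^2_d,\dots,\chi^2_{d-j+1}$ variables, and $\mathbb E\log\chi_m^2=\psi(m/2)+\log2$. Finally, (6) follows from (2), (5) and convexity. □

The next lemma bounds the entropy of a slice from above by the information in a Gaussian channel.

**Lemma A.3.** For square-integrable $X$, $j\ge1$ and $s>0$,

$$H_j(X)\le\mathsf I(X;\sqrt sX+N)+\frac j2\log\frac{2\pi j}s+\log(ej).$$

*Proof of Lemma A.3.* Write $X_s=\sqrt sX+N$ and $I(s)=\mathsf I(X;X_s)$. By Stirling's inequality it suffices to prove

$$H_j(X)\le I(s)+\tfrac12\log\big[j!\,(2\pi e/s)^j\big].$$

We use induction from the trivial case $j=0$, and may assume $H_1(X)>-\infty$. Let $U=\langle g,X\rangle$ be the first measurement and let $\sigma>0$. The chain rule, the Gaussian maximum-entropy bound and Lemma A.1(a) give

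$$\begin{aligned}\mathsf h(U\mid g)+\mathsf I(X;X_\sigma\mid U,g)&=I(\sigma)+\mathsf h(U\mid X_\sigma,g)\\&\le I(\sigma)+\tfrac12\log\big(4\pi eI'(\sigma)\big)\le I(\sigma)+\frac\sigma jI'(\sigma)+\frac12\log\frac{2\pi j}\sigma.\end{aligned}$$

Apply the induction hypothesis at $\sigma$ to the law of $X$ given $(U,g)$. This yields

$$H_j(X)\le I(\sigma)+\frac\sigma jI'(\sigma)+\frac12\log\big[j!\,(2\pi e/\sigma)^j\big]-\frac12.$$

Now average over $\sigma\in(0,s)$ with density $j\sigma^{j-1}/s^j$. The first two terms average to $I(s)$, and $\log\sigma$ averages to $\log s-1/j$. □

The reverse comparison is carried out in $L^p$. Throughout,

$$0<\varepsilon\le\tfrac12,\qquad p=1+\varepsilon,\qquad\delta=\varepsilon/2.$$

For a probability measure $\lambda$ with mean $m$ and covariance $\Sigma$, put

$$v=\operatorname{tr}\Sigma,\qquad\kappa=\operatorname{Var}_\lambda|x-m|^2+\|\Sigma\|_{\mathrm F}^2.$$

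Suppose that $\lambda$ has a continuous compactly supported density on an affine subspace of dimension at least two. Let $f_g$ be the density of $\langle g,x\rangle$, and let $v_g(u)$ be the value of $v$ for $\lambda$ conditioned on $\langle g,x\rangle=u$. Define

$$A=\mathbb E_g\int f_g(u)^p\,v_g(u)\,du.$$

The factor $v_g$ cancels the singularity caused by nearby pairs of points. This is why $A$ can be bounded by moments alone.

**Lemma A.4.** For all $\sigma>0$ and $0<\theta\le1$,

$$(2\pi\sigma^2)^\delta A\le v-\delta\sigma^2+C\delta\Big[(\varepsilon+\theta)\sigma^2+\frac{(v-\sigma^2)^2+\kappa}{\theta\sigma^2}\Big].$$

*Proof of Lemma A.4.* By translation and scaling, assume $m=0$ and $\sigma=1$. For independent $x,x'\sim\lambda$ put

$$a=|x|^2,\quad b=|x'|^2,\quad q=\langle x,x'\rangle,\quad t=|a-1|+|b-1|+|q|.$$

Then

$$\mathbb Et^2\le6\big((v-1)^2+\kappa\big),\qquad|v-1|\le\mathbb Et\le\theta+\mathbb Et^2/\theta.\tag{7}$$

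Let $w(u)=\min\{u^2/2,\log(1/\theta)\}$. Concavity gives $y^\varepsilon\le(1-\varepsilon)e^{-\varepsilon w}+\varepsilon ye^w$ for $y\ge0$. Taking $y=\sqrt{2\pi}f_g$, we obtain $(2\pi)^\delta A\le(1-\varepsilon)A_1+\varepsilon A_2$, where

$$A_1=\mathbb E\int f_gv_ge^{-\varepsilon w}\,du,\qquad A_2=\sqrt{2\pi}\,\mathbb E\int f_g^2v_ge^{w}\,du.$$

*The term $A_1$.* A conditional variance is at most the conditional second moment, so $A_1\le\mathbb E[ae^{-\varepsilon w(\sqrt aN)}]$. Put $a_0=\min(a,1)$. Since $w(\sqrt aN)\ge a_0w(N)$,

$$a\big(1-e^{-\varepsilon w(\sqrt aN)}\big)\ge\varepsilon a_0^2w(N)-\varepsilon^2N^4/8.$$

We have $a_0^2\ge1-2|a-1|$. We also have $\mathbb Ew(N)\ge\frac12-\theta$, because $\mathbb P(N^2/2>y)\le e^{-y}$. Therefore

$$A_1\le v-\varepsilon/2+\varepsilon(\mathbb Et+\theta+\varepsilon).$$

*The term $A_2$.* Push the measure $\frac12|x-x'|^2\lambda(dx)\lambda(dx')$ forward by $(\langle g,x\rangle,\langle g,x'\rangle)$. The image has a continuous density, equal to $f_g^2v_g$ on the diagonal. By Fatou's lemma,

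$$A_2\le\liminf_{\eta\downarrow0}\frac{\sqrt{2\pi}}{4\eta}\,\mathbb E\Big[|x-x'|^2\mathbf 1_{\{|\langle g,x-x'\rangle|\le\eta\}}e^{w(\langle g,x\rangle)}\Big]=\frac12\mathbb E\big[|x-x'|e^{w(\rho N)}\big].$$

Here $\rho^2=(ab-q^2)/|x-x'|^2$ is the variance of $\langle g,x\rangle$ given $\langle g,x-x'\rangle$. The limit follows by dominated convergence: after averaging over $g$, the integrand is at most $|x-x'|/(2\theta)$.

If $t\le1/4$, use $w(u)\le u^2/2$ to get

$$\frac12|x-x'|\,\mathbb E_Ne^{w(\rho N)}\le\frac{|x-x'|}{2\sqrt{1-\rho^2}}=\frac{(a+b)/2-q}{\sqrt{(1-q)^2-(a-1)(b-1)}}\le1+Ct.$$

If $t>1/4$, the same quantity is at most $Ct^2/\theta$, because $e^w\le1/\theta$ and $|x-x'|^2\le2+2t$. Thus $A_2\le1+C\,\mathbb E[t+t^2/\theta]$. Combining the two estimates with (7) proves the lemma. □

Write $S\nu$ for the image of a finite measure $\nu$ under a linear map $S$. Write $\|\nu\|_p$ for the norm of its density, with value $\infty$ if there is no density. Define

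$$\Xi(\nu)=\frac{\|\nu*\gamma\|_p^p}{\|\gamma\|_p^p}=\mathbb E\Big(\int e^{\langle N,x\rangle/\sqrt p-|x|^2/2}\,\nu(dx)\Big)^p.$$

For a weight $\omega\ge0$, Hölder's inequality gives $((\omega\nu)*\gamma)^p\le((\omega^p\nu)*\gamma)(\nu*\gamma)^\varepsilon$. Integrating, we get

$$\Xi(\omega\nu)\le\int\omega(x)^p\;\mathbb E\Big(\int e^{\langle N,x'-x\rangle/\sqrt p-|x'-x|^2/2}\,\nu(dx')\Big)^{\varepsilon}\nu(dx).\tag{8}$$

**Proposition A.5.** Let $k<\min(d_x,d_y)$ and $\varepsilon=\frac12k^{-1/3}$. Put $P(x,y)=(Gx,G'y)$, with $k$-row matrices, and $S_{s,t}(x,y)=(\sqrt sx,\sqrt ty)$. Every finite measure $\nu$ on $\mathbb R^{d_x}\times\mathbb R^{d_y}$ satisfies

$$\mathbb E\|P\nu\|_p^p\le e^{C\varepsilon k^{2/3}}\int_0^\infty\!\!\int_0^\infty\Big(\frac{st}{(2\pi k)^2}\Big)^{k\delta}\,\Xi(S_{s,t}\nu)\,\frac{ds\,dt}{st}.$$

*Proof of Proposition A.5.* We first show that if $\nu$ has a continuous compactly supported density on $\mathbb R^n$ with $n>k$, then

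$$\mathbb E\|G\nu\|_p^p\le e^{C\varepsilon k^{2/3}}\int_0^\infty\Big(\frac s{2\pi k}\Big)^{k\delta}\Xi(S_s\nu)\,\frac{ds}s,\qquad S_sx=\sqrt s\,x.\tag{9}$$

We may assume that the right side is finite.

*Step 1: two derivatives.* For a compactly supported finite measure $\lambda$ and a Brownian motion $B$, set

$$\lambda_s(dx)=e^{\langle B_s,x\rangle/\sqrt p-s|x|^2/2}\lambda(dx),\qquad\text{so that}\qquad d\lambda_s=\Big(\frac{\langle x,dB_s\rangle}{\sqrt p}-\frac\delta p|x|^2ds\Big)\lambda_s.$$

Write $|\lambda_s|$ for the total mass, so that $\mathbb E|\lambda_s|^p=\Xi(S_s\lambda)$. Evaluate $v$ and $\kappa$ at $\lambda_s/|\lambda_s|$. We claim that

$$\frac d{ds}\mathbb E|\lambda_s|^p=-\delta\,\mathbb E\big[|\lambda_s|^pv\big],\qquad\frac{d^2}{ds^2}\mathbb E|\lambda_s|^p\ge\delta^2\,\mathbb E\big[|\lambda_s|^p(v^2+\kappa/2)\big].\tag{10}$$

If a functional $\Psi$ is homogeneous of degree $p$, then

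$$\mathbb E\Psi(\lambda_s)=\Big(\frac{ps}{2\pi}\Big)^{n/2}\int\Psi\big(e^{-s|\xi-\cdot|^2/2}\lambda\big)\,d\xi.\tag{11}$$

So the Itô drift of a translation-invariant $\Psi$ is again homogeneous and translation-invariant. It suffices to compute it at a centered probability measure.

There, the mass has drift $-\delta v/p$ and zero diffusion coefficient. Hence $|\lambda|^p$ has drift $-\delta v$. Similarly,

$$|\lambda|^pv=|\lambda|^\varepsilon\int|x|^2d\lambda-|\lambda|^{\varepsilon-1}\Big|\int x\,d\lambda\Big|^2$$

has drift

$$-\frac{\varepsilon\delta}pv^2-\frac\delta p\int|x|^4d\lambda-\frac1p\|\Sigma\|_{\mathrm F}^2=-\delta v^2-\frac\delta p\operatorname{Var}|x|^2-\frac1p\|\Sigma\|_{\mathrm F}^2\le-\delta(v^2+\kappa/2).$$

Compact support makes the stochastic integrals true martingales, and (10) follows.

*Step 2: adding measurements.* For a matrix $G$ with $j\le k$ rows, disintegrate $\nu=\int\nu^{G,u}du$ along the fibers $\{Gx=u\}$. Thus $\nu^{G,u}$ has the density of $\nu$ restricted to the fiber and multiplied by $\det(GG^{\mathsf T})^{-1/2}$. For a functional $Q$ of the normalized measure, define

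$$[Q]_{j,s}=\mathbb E_{G,B}\int|\nu_s^{G,u}|^p\,Q(\nu_s^{G,u})\,du,\qquad F_j(s)=[1]_{j,s}.$$

Then $F_0(s)=\Xi(S_s\nu)$ and $F_k(0)=\mathbb E\|G\nu\|_p^p$.

Each $F_j(0)$ is finite, since $\mathbb E\det(GG^{\mathsf T})^{-\delta}<\infty$. The quantities $v,\kappa$ are bounded, so we may differentiate under the integrals. By (10),

$$-F_j'=\delta[v]_{j,s},\qquad F_j''\ge\delta^2[v^2+\kappa/2]_{j,s},\qquad-F_{j+1}'=\delta[A]_{j,s}\quad(j<k).\tag{12}$$

The last identity holds because restriction to a fiber commutes with $\lambda\mapsto\lambda_s$.

For a nonatomic $\lambda$, (8) and Jensen's inequality give

$$\Xi(S_s\lambda)\le\int\Big(\int e^{-\delta s|x-x'|^2/p}\lambda(dx')\Big)^\varepsilon\lambda(dx)\longrightarrow0\quad\text{as }s\to\infty.$$

By dominated convergence, $F_j(\infty)=0$. By convexity, $F_j'(\infty)=0$.

*Step 3: a moment recursion.* Put $M_j=\int_0^\infty s^{(k-j)\delta}(-F_j')\,ds$. Then

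$$M_k=F_k(0),\qquad M_0=k\delta\int_0^\infty s^{k\delta-1}F_0\,ds<\infty.$$

Fix $j<k$ with $M_j<\infty$, and write $\ell=k-j$ and $r=\ell\delta$. Tonelli's theorem gives

$$\int s^{r-1}F_j\,ds=M_j/r,\qquad\int s^{r+1}F_j''\,ds=(r+1)M_j.$$

Together with (12), these show that $v$ concentrates near $\ell/s$:

$$\frac\delta\ell\int s^{r+1}\Big[\Big(v-\frac\ell s\Big)^2+\frac\kappa2\Big]_{j,s}ds\le\Big(\frac{r+1}r-2+1\Big)M_j=\frac{M_j}r.$$

Now apply Lemma A.4 with $\sigma^2=\ell/s$ inside $M_{j+1}=\delta\int s^{r-\delta}[A]_{j,s}\,ds$. We obtain

$$M_{j+1}\le(2\pi\ell)^{-\delta}M_j\Big[1-\delta+C\delta\Big(\varepsilon+\theta+\frac1{\theta r}\Big)\Big]\le(2\pi e\ell)^{-\delta}M_j\,e^{C\delta(\varepsilon+\theta+1/(\theta r))}.$$

Choose $\theta=\min(1,r^{-1/2})$. The sum of $\varepsilon+\theta+1/(\theta r)$ over $\ell=1,\dots,k$ is at most

$$C\big(k\varepsilon+\sqrt{k/\varepsilon}+\varepsilon^{-1}\log(ek)\big)\le Ck^{2/3}.$$

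Since $e^kk!\ge k^k$ and $k\delta\le e^{C\varepsilon k^{2/3}}$, iterating the recursion proves (9).

*Step 4: two blocks.* Suppose first that $\nu$ has a continuous compactly supported density on $\mathbb R^{d_x}\times\mathbb R^{d_y}$. For fixed $G'$ and $u'$, integrate out $y$ along the fiber $\{G'y=u'\}$, and apply (9) to the resulting function of $x$. Express $\Xi$ by (11). For fixed $(s,\xi)$, apply (9) again in the variable $y$. Tonelli's theorem gives the proposition for such $\nu$.

For general $\nu$, restrict to large balls and convolve with compactly supported mollifiers. Neither operation increases $\Xi(S_{s,t}\nu)$, by monotonicity and Young's inequality. The approximations converge weakly to $\nu$. Weak lower semicontinuity of $\|\cdot\|_p$ and Fatou's lemma finish the proof. □

## B Complete proofs

We begin with Theorem 4.3, on which the other upper bounds depend.

*Proof of Theorem 4.3.* Center and rescale so that $\mathbb E|X|^2=\mathbb E|Y|^2=1$. Let $\mu$ be the law of $Z=(X,Y)$, and take $\varepsilon=\frac12k^{-1/3}$.

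For $\tau\in\mathbb R^2$, let $S_\tau=S_{s,t}$ with $s=2\pi ke^{\tau_1}$ and $t=2\pi ke^{\tau_2}$. Define

$$i_z(\tau)=\mathsf{KL}\big[\mathcal N(S_\tau z,\mathrm I)\,\|\,(S_\tau\mu)*\gamma\big],\qquad\Lambda(z)=\int_{\mathbb R^2}e^{k\delta(\tau_1+\tau_2)-\varepsilon i_z(\tau)}\,d\tau.$$

In view of (2), it suffices to prove the two inequalities

$$\frac1\varepsilon\mathbb E\log\Lambda(Z)\le-\frac{H_{2k}(X)+H_{2k}(Y)}2+Ck^{1/3}\log(2k+\Delta),\tag{13}$$

$$\mathsf h(PZ\mid P)\ge-\frac1\varepsilon\mathbb E\log\Lambda(Z)-Ck^{2/3}.\tag{14}$$

*Step 1: proof of (13).* Let $\Lambda_m$ be the integral defining $\Lambda$, restricted to $[-m,m]^2$. Jensen's inequality gives $0\le i_z(\tau)\le\frac12\mathbb E|S_\tau(Z-z)|^2$, so $\log\Lambda_m(Z)$ is integrable. By monotone convergence, it suffices to prove (13) for $\Lambda_m$.

Given $Z=z$, draw $T\in[-m,m]^2$ with density proportional to the integrand. Then

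$$\frac1\varepsilon\mathbb E\log\Lambda_m(Z)=\mathbb E\Big[\frac k2(T_1+T_2)-i_Z(T)\Big]+\frac{\mathsf h(T)-\mathsf I(Z;T)}\varepsilon,\tag{15}$$

and all terms are finite. Put

$$J_X(\tau)=\mathsf I(X;\sqrt{2s}X+N\mid T=\tau)-k\tau_1,$$

and define $J_Y$ in the same way from $t$ and $\tau_2$.

The average divergence of a channel from any fixed output law is at least the mutual information. Hence $\mathbb E\,i_Z(T)\ge\mathsf I(Z;S_TZ+N\mid T)$. Apply Lemma A.1(b) conditionally on $T$, at the midpoint of $(2s,0)$ and $(0,2t)$. This gives

$$\mathbb E\Big[\frac k2(T_1+T_2)-i_Z(T)\Big]\le-\frac12\mathbb E\big[J_X(T)+J_Y(T)\big].\tag{16}$$

Let $H_j^\tau$ be $H_j$ evaluated at the law of $X$ given $T=\tau$, and let $b=C\log(ek)$. Lemma A.3 with $j=2k$ and $j=2k+1$ gives

$$J_X(\tau)\ge H_{2k}^\tau-b,\qquad J_X(\tau)\ge H_{2k+1}^\tau+\tau_1/2-b.$$

We also have

$$J_X(\tau)\ge H_{2k}^\tau-(H_{2k}^\tau)_++(-\tau_1)_+-b.$$

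For $\tau_1\ge0$ this follows from the first bound. For $\tau_1<0$ it follows from $J_X(\tau)\ge-k\tau_1$.

Three further estimates are needed. Data processing gives

$$\mathbb EH_j^T\ge H_j(X)-\mathsf I(Z;T).$$

The maximum-entropy bound and Jensen's inequality give

$$\mathbb E(H_{2k}^T)_+\le k\log(1+2\pi e)\le3k.$$

Finally, (5), rescaled to $\mathbb E|X|^2=1$, and $\psi(x)\ge\log x-1/x$ give

$$H_{2k}(X)-H_{2k+1}(X)\le\Delta+\frac12\log\frac{d_x}{d_x-2k}\le\Delta+k.$$

Combine the three lower bounds on $J_X$ with weights $1-2\eta,\eta,\eta$, where $\eta=1/(4k+\Delta)$. The result is

$$\mathbb EJ_X(T)\ge H_{2k}(X)-\mathsf I(Z;T)+\frac\eta2\mathbb E|T_1|-b-1,$$

and the same holds for $Y$ with $T_2$. Comparison with a product of Laplace densities gives

$$\mathsf h(T)\le\frac{\varepsilon\eta}4\mathbb E\big(|T_1|+|T_2|\big)+2\log\frac8{\varepsilon\eta}.$$

Insert these estimates into (15) and (16). The moments of $T$ cancel, and $\mathsf I(Z;T)$ has coefficient $1-1/\varepsilon\le0$. This proves (13). It also shows that $\log\Lambda(Z)$ is integrable, since $\Lambda\ge\Lambda_1$.

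*Step 2: proof of (14).* For a linear map $S$, put

$$L_{z,S}(n)=\int e^{\langle n,S(z'-z)\rangle-|S(z'-z)|^2/2}\,\mu(dz').$$

Direct computation gives

$$i_z(\tau)=-\mathbb E\log L_{z,S_\tau}(N),\qquad\mathbb E_{N'}L_{z,S}\big(\sqrt{1-\varepsilon}\,n+\sqrt\varepsilon N'\big)=L_{z,\sqrt{1-\varepsilon}\,S}(n).$$

For $\nu=S_\tau\mu$ and $x=S_\tau z$, the inner integral in (8) is at most $L_{z,S_\tau/\sqrt p}(N)$. By Lemma A.1(c), every bounded weight $\omega\ge0$ therefore satisfies

$$\Xi\big(S_\tau(\omega\mu)\big)\le\int\omega(z)^pe^{-\varepsilon i_z(\tau_1-a,\,\tau_2-a)}\,\mu(dz),\qquad a=\log\frac{1+\varepsilon}{1-\varepsilon}.$$

Apply Proposition A.5 and shift $\tau$ by $(a,a)$. The shift costs a factor $e^{k\varepsilon a}\le e^{C\varepsilon k^{2/3}}$, so

$$\mathbb E\|P(\omega\mu)\|_p^p\le e^{C\varepsilon k^{2/3}}\int\omega^p\Lambda\,d\mu.$$

Choose $\omega=\max(\Lambda,\zeta)^{-1/p}$ with $\zeta>0$, so that the last integral is at most one. Then $P(\omega\mu)$ almost surely has a density $f_\omega$. Since $\omega>0$ almost everywhere, $P\mu$ has a density $f$ as well.

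With $W=PZ$, we have $f_\omega(W)/f(W)=\mathbb E[\omega(Z)\mid W,P]$. Two applications of Jensen's inequality give

$$C\varepsilon k^{2/3}\ge\log\mathbb E\frac{f_\omega(W)^p}{f(W)}\ge p\,\mathbb E\log\omega(Z)-\varepsilon\,\mathsf h(W\mid P).$$

The entropy is well defined because $W$ is square-integrable. Letting $\zeta\downarrow0$ proves (14). □

*Proof of Theorem 4.1.* Lemma C.1 below gives $D_j(X),D_j(Y)\le Cj^3/d^2$. With (6), this proves the bounds on $\mathsf{SI}_k(X;X)$.

For $d^{6/7}/4\le K<d/2$, we have $\Delta\le Cd$. By (3), the error in Theorem 4.3 at rank $K$ is therefore at most

$$CK^{2/3}\le Cd^{-1/7}c_{K,d}.\tag{17}$$

In view of (6), this proves the theorem for $k\ge d^{6/7}$.

For smaller $k$, let $K=2^mk$ be the largest such multiple with $K\le d^{6/7}$ and $K<d/2$. Then $K\ge d^{6/7}/4$. By Theorem 4.3, (3), (6) and (17),

$$\mathcal E_K\le c_{K,d}+\tfrac12\big(D_{2K}(X)+D_{2K}(Y)\big)+CK^{2/3}\le\frac{K^2}{2d}\big(1+Cd^{-1/7}\big).$$

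Taking $r=1/2$ in (4) gives $\mathcal E_j/j^2\le\mathcal E_{2j}/(2j)^2+Cj/d^2$. Sum this over $j=k,2k,\dots,K/2$ to get

$$\frac{\mathsf{SI}_k(X;Y)}{k^2}\le\frac{\mathcal E_K}{K^2}+\frac{CK}{d^2}\le\frac{1+Cd^{-1/7}}{2d}.$$

Both self-informations are at least $k^2/(2d)$, so the theorem follows. □

*Proof of Proposition 4.2.* For almost every $(G,G')$, the vectors $GX$ and $G'Y$ have densities. It suffices to make their joint law charge a Lebesgue-null set. If $2k>d$, the choice $Y=X$ confines $(GX,G'Y)$ to a proper subspace.

Let $2k=d$. The law of $X_1$ is a mixture in which the uniform law on some interval $[a,a+l]$ has positive weight. Let $\xi,\xi'$ be independent points of $\mathcal K$ with independent fair digits. Both $2\xi+\xi'$ and $\xi+2\xi'$ are uniform on $[0,1]$. On the uniform component of the mixture, set

$$X_1=a+l(2\xi+\xi'),\qquad Y_1=a+l(\xi+2\xi').$$

On the other component set $Y_1=X_1$. Always set $Y_i=X_i$ for $i\ge2$. Then $Y\overset{\mathrm d}=X$.

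Almost surely there are unique $n,n'\in\mathbb R^k$ with $G^{\mathsf T}n+G'^{\mathsf T}n'=e_1$. With $\beta=(G'^{\mathsf T}n')_1$,

$$\langle n,GX\rangle+\langle n',G'Y\rangle=(1-\beta)X_1+\beta Y_1.$$

On the uniform component, this value lies in $a+l\big((2-\beta)\mathcal K+(1+\beta)\mathcal K\big)$.

The number $\beta$ is a rational function of $(G,G')$. It is nonconstant: it equals $0$ when $e_1$ lies in the row space of $G$, and $1$ when $e_1$ lies in that of $G'$. Its law is therefore absolutely continuous. By Lemma A.1(d), the set above is almost surely null, and so is its preimage in $\mathbb R^{2k}$. □

*Proof of Corollary 4.4.* Let $\mathcal D=D(X)+D(Y)$, which we may assume finite. Convexity gives $D_j(X)+D_j(Y)\le j\mathcal D/d$.

Take $K=k$ if $k\ge d^{6/7}$, and otherwise choose $K$ as in the proof of Theorem 4.1. Since $\log(1+\mathcal D)\le\log d+\mathcal D/d$, Theorem 4.3 and (6) give

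$$\mathcal E_K\le\big(1+Cd^{-1/7}\big)\big(c_{K,d}+K\mathcal D/d\big).$$

By (3), $(k/K)^2c_{K,d}\le(1+Cd^{-1/7})c_{k,d}$. The first claim now follows from (4).

For the second claim, fix any $K\ge k$. Theorem 4.3, (4) and (6) give $\limsup_{d\to\infty}\mathsf{SI}_k(X;Y)\le Ck^2K^{-4/3}$. Let $K\to\infty$. □

## C Slices of product measures

It remains to prove the estimate on a single marginal that was used in Theorem 4.1. For related bounds see Bubeck and Ganguly (2018), and for the gain from random directions see Klartag and Sodin (2012). The proof uses projection of scores as in Johnson and Barron (2004), and the splitting of a density as in Bally and Caramellino (2016).

**Lemma C.1.** If $X\in\mathbb R^d$ has independent log-concave coordinates of unit variance, then $D_j(X)\le Cj^3/d^2$ for $1\le j\le d$.

*Proof of Lemma C.1.* Center $X$. Each coordinate density is at most $1$, is at least $c$ on $[-c,c]$ (Lovász and Vempala, 2007), and has Poincaré constant at most $C$ (Bobkov, 1999). The same holds for its reflection and its symmetrization. For the Poincaré inequality of the symmetrization, note that its two components share the part $c\mathbf 1_{[-c,c]}$. The means of a test function under them therefore differ by at most $C$ times the sum of its standard deviations.

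Write $\xi^t=e^{-t}\xi+\sqrt{1-e^{-2t}}N$ and $t_0=d^{-9}$. Let $\mathcal Q$ consist of the laws of $\xi^t$, where $t\ge t_0$ and $\xi$ has one of the densities just described. Each law in $\mathcal Q$ has Poincaré constant at most $C$. Splitting a fixed smooth bump off the density of $\xi$ writes this law as a mixture of two smooth densities:

- a *good* one, of universal weight $c_0>0$, with Fisher information at most $C$;
- a remainder with Fisher information at most $(1-e^{-2t_0})^{-1}\le Cd^9$.

Since $D_j(X)\le D(X)\le Cd$, we may assume that $d$ is large and $j\le c_0d/16$.

*Step 1: a contraction estimate.* Let $\xi$ have independent coordinates with laws in $\mathcal Q$. Let $\varphi(\xi_i)$ be square-integrable and orthogonal to $1,\xi_i,\xi_i^2$. For a $j$-row matrix $G$, we claim that

$$\mathbb E\big(\mathbb E[\varphi(\xi_i)\mid G\xi,G]\big)^2\le C(j/d)^3\,\mathbb E\varphi(\xi_i)^2.\tag{18}$$

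Fix $G$, with columns $g_l$. For $F\in C_c^\infty(\mathbb R^j)$, put $\chi(x)=\mathbb E[F(G\xi)\mid\xi_i=x]$. Subtract from $\chi$ the quadratic polynomial that matches the means of $\chi,\chi',\chi''$. Three applications of the Poincaré inequality then give

$$|\mathbb E\,\varphi(\xi_i)F(G\xi)|\le C\|\varphi(\xi_i)\|_2\,\|\chi'''(\xi_i)\|_2.$$

Divide the indices other than $i$ into three blocks of size at least $d/4$, and reveal their mixture labels. In block $m$, let $S_m$ be the set of good indices if there are at least $c_0d/8$ of them. Otherwise, which has probability at most $e^{-cd}$, let $S_m$ be the whole block.

Let $a^{(m)}$ be the least-norm solution of $\sum_{l\in S_m}a_lg_l=g_i$. Put $R_m=\sum_{l\in S_m}a^{(m)}_l\rho_l$, where $\rho_l$ is the score of $\xi_l$ given its label. The $R_m$ are independent given $G$. Integrating by parts once in each block,

$$\chi'''(x)=-\mathbb E[F(G\xi)R_1R_2R_3\mid\xi_i=x].$$

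By Cauchy–Schwarz and duality, the left side of (18) is at most

$$C\,\mathbb E\varphi(\xi_i)^2\cdot\mathbb E_G\prod_{m=1}^3\mathbb E[R_m^2\mid G].$$

Given the labels, $|a^{(m)}|^2=g_i^{\mathsf T}(\sum_{l\in S_m}g_lg_l^{\mathsf T})^{-1}g_i$ has Hotelling's law $\chi_j^2/\chi^2_{|S_m|-j+1}$, with independent numerator and denominator. Its third moment is at most $C(j/d)^3$. The scores are conditionally independent and centered, so Jensen's inequality gives

$$\mathbb E_G\big(\mathbb E[R_m^2\mid G]\big)^3\le C(j/d)^3\big(1+d^{27}e^{-cd}\big)\le C(j/d)^3.$$

Hölder's inequality now proves (18).

*Step 2: the symmetrized vector.* For a vector $\xi$ with independent standardized coordinates, let $\varphi_{i,t}(x)=x+(\log q_{i,t})'(x)$, where $q_{i,t}$ is the density of $\xi_i^t$. The score of $\Theta^{\mathsf T}\xi^t$ relative to $\gamma$ is the conditional expectation of $\Theta^{\mathsf T}(\varphi_{i,t}(\xi_i^t))_i$. De Bruijn's identity therefore gives

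$$-\frac d{dt}D_j(\xi^t)\le\sum_i\mathbb E\big(\mathbb E[\varphi_{i,t}(\xi_i^t)\mid G\xi^t,G]\big)^2,\qquad-\frac d{dt}D(\xi^t)=\sum_i\mathbb E\varphi_{i,t}(\xi_i^t)^2.\tag{19}$$

Take $\xi=\widetilde X=(\sigma_iX_i)_i$, where the $\sigma_i$ are independent fair signs. The function $\varphi_{i,t}$ is orthogonal to $1$ and $x$ by integration by parts, and to $x^2$ by symmetry. Integrating (19) over $t\ge t_0$ and using (18), we get

$$D_j(\widetilde X^{t_0})\le C(j/d)^3D(\widetilde X)\le Cj^3/d^2.$$

*Step 3: removing the signs.* Realize $\widetilde X^{t_0}$ as $\xi=(\sigma_iX_i^{t_0})_i$. By Haar invariance, independence of the signs, and $\mathsf{KL}\le\chi^2$,

$$D_j(X^{t_0})-D_j(\widetilde X^{t_0})=\mathsf I(\sigma;G\xi\mid G)\le\sum_i\mathsf I(\sigma_i;G\xi\mid G,\sigma_{-i})\le\sum_i\mathbb E\big(\mathbb E[\sigma_i\mid G\xi,G,\sigma_{-i}]\big)^2.$$

In the last expression we may replace $\sigma_i$ by $\varphi(\xi_i)=\mathbb E[\sigma_i\mid\xi_i]$. This function is bounded by one and orthogonal to $1,\xi_i,\xi_i^2$. Applying (18) conditionally on $\sigma_{-i}$ bounds the sum by $Cj^3/d^2$.

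*Step 4: removing the noise.* For $t\le1$, let $\rho$ be the score of $X_i^t$. The density of $X_i^t$ is unimodal and at most one, so $\mathbb E|\rho|\le2$. Also $\rho=-\mathbb E[N\mid X_i^t]/\sqrt{1-e^{-2t}}$, so $\mathbb E\rho^4\le C/t^2$. By Hölder's inequality, the relative Fisher information $\mathbb E\rho^2-1$ is at most $Ct^{-2/3}$. Using (19) with $\xi=X$,

$$D_j(X)-D_j(X^{t_0})\le Cd\,t_0^{1/3}=C/d^2.$$

Adding the bounds of Steps 2–4 proves the lemma. □
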